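\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dt}{\det\nolimits'}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{Sharp bounds and uniform asymptotics for the expected number of internal equilibria in Gaussian multi-player multi-strategy games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we determine the size of the expected number $E(n,d)$ of internal equilibria of a symmetric $d$-player $n$-strategy evolutionary game with independent, identically distributed normal payoffs. Firstly, we prove that
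\[
\Big(\frac{d-1}{4}\Big)^{\frac{n-1}{2}}\le E(n,d)\le\Big(\frac{d-1}{2}\Big)^{\frac{n-1}{2}}
\]
for all $n,d\ge2$, and that the upper bound is asymptotically exact for fixed $n$ as $d\to\infty$. This proves a conjecture of Duong and Han, previously known for $n=2$. Secondly, we give a formula for $E(n,d)$, in terms of Bessel functions, whose relative error tends to zero as $n+d\to\infty$ with no restriction on the ratio of $n$ to $d$. In particular, for fixed $d$ and $n\to\infty$, the expected number tends to $0$ if $d\le4$, to $e^{3/4}$ if $d=5$, and to infinity if $d\ge6$. Thirdly, we prove the conjecture of the same authors that the expected density of equilibria of a two-strategy game increases with $d$.
\end{abstract}

\section{Introduction}
\subsection{Motivation}
In evolutionary game theory, an internal equilibrium is a state of a population in which every strategy is present and all strategies are equally fit. The number of such states measures how many forms of coexistence an interaction allows. When the payoffs are unknown, it is natural to draw them at random and to study this number statistically \cite{GT10,HTG12}. For $d$ players and $n$ strategies, one has to count the positive solutions of $n-1$ random polynomial equations of degree $d-1$. This paper is concerned with the following question.

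\medskip
\textbf{How many internal equilibria does a random game have on average, when the number of players, the number of strategies, or both are large?}
\medskip

Let $E(n,d)$ be this average for symmetric games with normal payoffs. Duong and Han \cite{DH15} wrote it as an integral and showed that $E(n,2)=2^{1-n}$. In \cite[Theorem 2]{DH16} they proved that
\begin{equation}\label{eq:DH}
\sqrt{d-1}\lesssim E(2,d)\lesssim\sqrt{d-1}\,\ln(d-1)\qquad(d\to\infty).
\end{equation}
They conjectured that for every $n$, both $E(n,d)$ and the expected density of equilibria have order $(d-1)^{(n-1)/2}$ \cite[Conjecture 2]{DH16}. Can, Duong and Pham \cite{CDP22} sharpened \eqref{eq:DH} to $E(2,d)=(1+o(1))\sqrt{(d-1)/2}$ and asked for an extension to more strategies. The bound $E(2,d)\ge\frac12\sqrt{d-1}$ is also known for all $d$; see \cite[Section 4]{DH23}. To our knowledge, the order of $E(n,d)$ has not been determined for any fixed $n\ge3$ or any fixed $d\ge3$.

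More is known for asymmetric games, where payoffs depend on the ordering of the opponents. These lead to the Kostlan--Shub--Smale system, and the expected number of internal equilibria is exactly
\begin{equation}\label{eq:E0}
E_0(n,d):=\Big(\frac{d-1}{4}\Big)^{\frac{n-1}{2}}
\end{equation}
\cite[Theorem 3.1]{DH23}. That system is invariant under rotations of the variables. The system coming from symmetric games is not, because its variances are the squares of the multinomial coefficients.

In this paper we answer the question for symmetric games with normal payoffs, in all ranges of $n$ and $d$. The density of equilibria is governed by the covariance matrix of a random integer vector, and we study this matrix as a function of the mean of the vector. Two convexity properties determine it up to a factor $2$. A representation by conditioned Bernoulli variables then gives its determinant, with an error that does not depend on the dimension.

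\subsection{Main results}
Throughout, $n,d\ge2$, the game is symmetric, and its payoffs are independent with a common non-degenerate normal law. We write $f_{n,d}(\mathbf t)$ for the expected density of internal equilibria in the coordinates $t_i=x_i/x_n$, where $x_i$ is the frequency of strategy $i$. Our results are as follows.
\begin{enumerate}[(1)]
\item In Theorem \ref{thm:bounds}, we prove that $E_0(n,d)\le E(n,d)\le 2^{(n-1)/2}E_0(n,d)$ for all $n$ and $d$.
\item In Theorem \ref{thm:fixedn}, we prove that $E(n,d)=(1+o(1))\big(\frac{d-1}{2}\big)^{(n-1)/2}$ for fixed $n$ as $d\to\infty$, and we find the pointwise asymptotics of $f_{n,d}$. This proves all parts of \cite[Conjecture 2]{DH16} and identifies the constants.
\item In Theorem \ref{thm:fixedd}, we prove that $E(n,d)=(1+o(1))\,e^{(d-2)/4}E_0(n,d)$ for fixed $d$ as $n\to\infty$. Thus five players is the critical group size (Corollary \ref{cor:five}).
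\item In Theorem \ref{thm:uniform}, our main result, we prove that
\[
E(n,d)=(1+o(1))\,A\Big(\frac{d-1}{n}\Big)\,B\Big(\frac{d-1}{n}\Big)^{n}\,\Big(\frac{d-1}{4}\Big)^{\frac{n-1}{2}}
\qquad\text{as } n+d\to\infty .
\]
The functions $A$ and $B$ are defined in \eqref{eq:AB} by one-dimensional integrals. The first is bounded between positive constants, and the second increases from $1$ to $\sqrt2$. It follows that the formula in (2) persists for growing $n$ exactly when $n=o(d^{1/3})$ (Corollary \ref{cor:range}).
\item In Theorem \ref{thm:mono}, we prove that $f_{2,d}(t)$ is strictly increasing in $d$ for every $t>0$. This is \cite[Conjecture 1]{DH16}.
\end{enumerate}
For $n\ge3$, the earlier papers assume that the payoff \emph{differences} are independent, and leave open the case of independent payoffs; see \cite[Remark 3]{DH16} and \cite[Section 6]{CDP22}. Lemma \ref{lem:rotation} shows that for normal payoffs the two models have the same equilibria in law. Our results therefore hold in both.

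\subsection{Organisation of the paper}
Section \ref{sec:pre} describes the model and writes $E(n,d)$ as an average over a simplex. Section \ref{sec:general} contains the bounds, the connection to Bessel functions and the asymptotic formulas. Section \ref{sec:two} treats monotonicity for two strategies, and Section \ref{sec:disc} lists some remaining questions. The longer technical proofs are in the appendix.

\section{Preliminaries: replicator dynamics and random polynomials}\label{sec:pre}
We put $m=d-1$, $c_n=\pi^{-n/2}\Gamma(n/2)$ and $\Delta=\{x\in(0,1)^n:\sum_i x_i=1\}$. Densities on $\Delta$ and its dilates are taken with respect to the first $n-1$ coordinates. For a vector $k$ of $n$ non-negative integers, we write $|k|=\sum k_i$, $k!=\prod k_i!$ and $x^k=\prod x_i^{k_i}$.

For an $n\times n$ matrix, $\dt$ is the determinant after the last row and column are deleted. The symbol $\preceq$ denotes the order of quadratic forms. For $v\in(0,\infty)^n$, let $M(v)=\diag(v)-vv^T/\sum_i v_i$. Then
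\begin{equation}\label{eq:M}
\dt M(v)=\frac{\prod_i v_i}{\sum_i v_i},\qquad
\xi^TM(v)\xi=\min_{c\in\RR}\sum_i v_i(\xi_i-c)^2 .
\end{equation}
The second formula shows that $M(v)$ is non-decreasing in each $v_i$.

\subsection{Replicator dynamics}
Let $\gamma^i_k$, $|k|=m$, be the payoff to a player of strategy $i$ when $k_j$ of the opponents use strategy $j$, for each $j$. In a population with frequencies $x$, the fitness of strategy $i$ is
\[
\pi_i(x)=\sum_{|k|=m}\gamma^i_k\,\frac{m!}{k!}\,x^k .
\]
The internal equilibria of the replicator equation $\dot x_i=x_i(\pi_i-\sum_jx_j\pi_j)$ are the points $x\in\Delta$ with $\pi_1(x)=\dots=\pi_n(x)$.

\begin{lemma}\label{lem:rotation}
If the $\gamma_k^i$ are independent with a common non-degenerate normal law, then the set of internal equilibria has the same law as the set of solutions in $\Delta$ of
\begin{equation}\label{eq:system}
\sum_{|k|=m}\beta^j_k\,\frac{m!}{k!}\,x^k=0,\qquad j=1,\dots,n-1,
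\end{equation}
where the $\beta^j_k$ are independent standard normal variables.
\end{lemma}
\begin{proof}
Let $u^1,\dots,u^{n-1}$ be an orthonormal basis of the hyperplane orthogonal to $\one=(1,\dots,1)$. The fitnesses agree if and only if $\sum_iu^j_i\pi_i(x)=0$ for all $j$. The coefficients $\sum_iu_i^j\gamma^i_k$ are jointly normal, centred and uncorrelated, and they have the same variance. Dividing by their standard deviation gives \eqref{eq:system}.
\end{proof}
The system \eqref{eq:system} is the one studied in \cite{DH15,DH16}.

\subsection{Random polynomial theory}
For $z\in(0,\infty)^n$, define a polynomial $Q_m$ and a random vector $K$ by
\[
Q_m(z)=\sum_{|k|=m}\frac{z^k}{(k!)^2},\qquad
\PP(K=k)=\frac{z^k}{(k!)^2\,Q_m(z)}\quad(|k|=m).
\]
Let $\mu$ be the mean of $K$ and $\Sigma$ its covariance matrix. Then $\mu\in m\Delta$ and $\Sigma\one=0$. The law of $K$ does not change when $z$ is multiplied by a positive number. Cancelling $k_i^2$ against $(k_i!)^2$ gives
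\begin{equation}\label{eq:second}
\EE K_i^2=z_i\,\frac{Q_{m-1}(z)}{Q_m(z)} .
\end{equation}

By the Edelman--Kostlan formula \cite[Theorem 7.1]{EK95}, applied to \eqref{eq:system} as in \cite[Lemma 1]{DH16}, we have $f_{n,d}(\mathbf t)=c_n\sqrt{\det L(\mathbf t)}$, where
\[
L_{ij}(\mathbf t)=\frac{\partial^2}{\partial s_i\,\partial s'_j}
\ln Q_m(s_1s_1',\dots,s_{n-1}s'_{n-1},1)\Big|_{\mathbf s=\mathbf s'=\mathbf t}\qquad(i,j<n).
\]
Differentiation gives $L_{ij}=\Sigma_{ij}/(t_it_j)$, with $z$ proportional to $(x_1^2,\dots,x_n^2)$. Let $\theta_i=\ln t_i$. The Jacobian determinant of $\theta\mapsto x$ is $\dt M(x)=x_1\cdots x_n$. Writing $g_{n,d}$ for the density in the variable $x$, we obtain
\begin{equation}\label{eq:density}
f_{n,d}(\mathbf t)=\frac{c_n\sqrt{\dt\Sigma}}{t_1\cdots t_{n-1}},\qquad
g_{n,d}(x)=\frac{c_n\sqrt{\dt\Sigma}}{x_1\cdots x_n},\qquad
E(n,d)=c_n\int_{\RR^{n-1}}\sqrt{\dt\Sigma}\,d\theta .
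\end{equation}

For an exponential family on a finite set that affinely spans its space, the mean is a diffeomorphism onto the interior of the convex hull of that set \cite[Theorem 3.6]{Brown}. Thus $\theta\mapsto\mu$ is a diffeomorphism onto $m\Delta$, and we may regard $\Sigma$ as a function of $\mu$. This map is also called the moment map. For its use in counting real zeros, see Malajovich and Rojas \cite{MR04} and Mathis \cite{Mathis}.

\begin{lemma}\label{lem:moment}
Let $\mu=mX$, where $X$ has the Dirichlet density $c_n\prod_ix_i^{-1/2}$ on $\Delta$. Then
\begin{equation}\label{eq:ratio}
\frac{E(n,d)}{E_0(n,d)}=\EE\sqrt{\frac{\dt M(\mu)}{\dt\Sigma}} .
\end{equation}
\end{lemma}
\begin{proof}
Since $\partial\mu_i/\partial\theta_j=2\Sigma_{ij}$, formula \eqref{eq:density} becomes $E(n,d)=2^{1-n}c_n\int_{m\Delta}(\dt\Sigma)^{-1/2}d\mu$. By \eqref{eq:M}, the substitution $\mu=mx$ gives
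\[
2^{1-n}c_n\,(\dt M(\mu))^{-1/2}\,d\mu=E_0(n,d)\,c_n\prod_ix_i^{-1/2}\,dx .\qedhere
\]
\end{proof}

\section{Multi-player multi-strategy games}\label{sec:general}
\subsection{Bounds for the expected number of equilibria}
Let $I_0,I_1$ be the modified Bessel functions. The product formula \cite[(10.21.15)]{DLMF} states that
\begin{equation}\label{eq:product}
F(s):=\sum_{j\ge0}\frac{s^j}{(j!)^2}=I_0(2\sqrt s)=\prod_{l\ge1}(1+b_ls),
\end{equation}
where $b_l>0$ and $\sum_lb_l=1$. Since $Q_m(z)$ is the coefficient of $s^m$ in $\prod_iF(z_is)$, we have
\begin{equation}\label{eq:em}
Q_m(z)=e_m\big((b_lz_i)_{i\le n,\,l\ge1}\big),
\end{equation}
where $e_m$ is the elementary symmetric function. Factorisations are used in the same way in the study of Khinchin inequalities \cite{HNT}.

\begin{proposition}\label{prop:compare}
For all $n$, $m$ and $z$, we have $\frac12M(\mu)\preceq\Sigma\preceq M(\mu)$.
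\end{proposition}
\begin{proof}
Fix $\xi\in\RR^n$. For $p\in\{1,2\}$ and small $|s|$, let
\[
\phi_p(s)=\frac{Q_m\big(z_1(1+s\xi_1)^p,\dots,z_n(1+s\xi_n)^p\big)}{Q_m(z)}=\EE\prod_i(1+s\xi_i)^{pK_i}.
\]
At $s=0$ we have $(\ln\phi_p)'=p\sum_i\mu_i\xi_i$ and $(\ln\phi_p)''=p^2\xi^T\Sigma\xi-p\sum_i\mu_i\xi_i^2$. Hence
\begin{equation}\label{eq:hess}
\big(\phi_p^{1/(pm)}\big)''(0)=\frac1m\,\xi^T\big(p\Sigma-M(\mu)\big)\xi .
\end{equation}

The function $e_m^{1/m}$ of finitely many positive variables is concave \cite{ML57}. By \eqref{eq:em} and passage to the limit, $Q_m^{1/m}$ is concave. So \eqref{eq:hess} is non-positive for $p=1$, which is the upper bound.

Next, let $\epsilon_1,\dots,\epsilon_n$ be independent and uniform on the complex unit circle. The monomials $\epsilon^k$ are orthonormal, which gives the classical formula for the even moments of a planar random walk (see \cite{BNSW} for unit steps):
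\[
(m!)^2\,Q_m(x_1^2,\dots,x_n^2)=\EE\Big|\sum_ix_i\epsilon_i\Big|^{2m}.
\]
The $2m$-th root of the right-hand side is convex in $x$, by Minkowski's inequality. So \eqref{eq:hess} is non-negative for $p=2$, which is the lower bound.
\end{proof}

\begin{theorem}[Bounds for all $n$ and $d$]\label{thm:bounds}
For all $n,d\ge2$,
\[
\Big(\frac{d-1}{4}\Big)^{\frac{n-1}{2}}\le E(n,d)\le\Big(\frac{d-1}{2}\Big)^{\frac{n-1}{2}} .
\]
\end{theorem}
\begin{proof}
Proposition \ref{prop:compare} gives $2^{1-n}\dt M(\mu)\le\dt\Sigma\le\dt M(\mu)$. Insert this into \eqref{eq:ratio}.
\end{proof}

The lower bound is an equality for $d=2$, and Theorem \ref{thm:fixedn} will show that the upper bound is asymptotically attained for every $n$. By \eqref{eq:E0}, symmetric games have on average at least as many internal equilibria as asymmetric ones. This comparison was made for $n=2$ in \cite{DH23}.

\subsection{Connections to Bessel functions}
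For $s>0$, consider the law that gives mass $s^j/((j!)^2F(s))$ to each integer $j\ge0$. By \eqref{eq:product}, it is the law of a sum of independent Bernoulli variables with parameters $p_l=b_ls/(1+b_ls)$. Define
\[
a(s)=\sum_lp_l,\qquad v(s)=\sum_lp_l(1-p_l),\qquad\eta(s)=\sum_lp_l^2(1-p_l),
\]
so that $a$ is the mean and $v$ the variance. With $D=s\,\frac{d}{ds}$, we have $a=D\ln F$, $v=Da$ and $D^2F=sF$. Therefore
\begin{equation}\label{eq:av}
a(s)=\sqrt s\,\frac{I_1(2\sqrt s)}{I_0(2\sqrt s)},\qquad v(s)=s-a(s)^2 .
\end{equation}
The function $a$ increases from $0$ to $\infty$. We define three functions on $(0,\infty)$ by
\begin{equation}\label{eq:wh}
w(a(s))=v(s),\qquad \rho(u)=\sqrt{\frac{u}{w(u)}},\qquad
h(u)=\frac{u\,(u^2+w(u))\,(2w(u)-u)}{2w(u)^2}.
\end{equation}

\begin{lemma}\label{lem:w}
These functions have the following properties.
\begin{enumerate}[1)]
\item $u/2<w(u)<u$, $\ |w'(u)|\le1$, $\ 0<h(u)\le3u$, and $h(a(s))=s\,\eta(s)/v(s)^2$.
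\item $w(u)=u-u^2/2+O(u^3)$ as $u\to0$, and $w(u)=u/2+1/8+O(1/u)$ as $u\to\infty$. In both limits, $h(u)/u\to1/2$.
\item $\rho$ increases strictly from $1$ to $\sqrt2$.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix \ref{app:w}.
\end{proof}

In growing dimension, entrywise asymptotics of a matrix do not give the asymptotics of its determinant. The next lemma shows what is needed instead.

\begin{lemma}\label{lem:det}
Let $0<y_i\le\mu_i$ for all $i$, and let $R_{ij}=(\Sigma-M(y))_{ij}/\sqrt{y_iy_j}$. Then the eigenvalues of $R$ are at least $-1/2$, and
\[
\frac{\dt\Sigma}{\dt M(y)}=\det(I+R),\qquad
\big|\ln\det(I+R)-\tr R\big|\le\sum_{i,j}R_{ij}^2 .
\]
\end{lemma}
\begin{proof}
Let $N_{ij}=\Sigma_{ij}/\sqrt{y_iy_j}$, and let $\mathbf e$ be the unit vector in the direction $(\sqrt{y_i})_i$. Then $N\mathbf e=0$ and $R=N-(I-\mathbf e\mathbf e^T)$. Since $\Sigma\succeq\frac12M(\mu)\succeq\frac12M(y)$, we get $R\succeq-\frac12I$.

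The determinant of $I+R=N+\mathbf e\mathbf e^T$ is the product of the eigenvalues of $N$ on $\mathbf e^\perp$. This product is the sum of the principal minors of $N$ of order $n-1$. As $\Sigma\one=0$, all such minors of $\Sigma$ equal $\dt\Sigma$. So $\det(I+R)=\dt\Sigma\,\sum_iy_i/\prod_iy_i$, which is the stated identity by \eqref{eq:M}. Finally, apply $|\ln(1+r)-r|\le r^2$, valid for $r\ge-1/2$, to each eigenvalue of $R$.
\end{proof}

The following proposition is the main technical step of the paper.

\begin{proposition}\label{prop:det}
Let $W=\sum_iw(\mu_i)$ and $H=\sum_ih(\mu_i)$. As $m\to\infty$, uniformly in $n\ge2$ and $\mu\in m\Delta$,
\[
\dt\Sigma=(1+o(1))\,\frac{\prod_iw(\mu_i)}{W}\,\exp\Big(1-\frac HW\Big).
\]
\end{proposition}
\begin{proof}
See Appendix \ref{app:det}.
\end{proof}

\subsection{Asymptotic behaviour for many players}
\begin{theorem}[Fixed number of strategies]\label{thm:fixedn}
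Fix $n\ge2$ and $\mathbf t\in(0,\infty)^{n-1}$. As $d\to\infty$,
\begin{align*}
E(n,d)&=(1+o(1))\Big(\frac{d-1}{2}\Big)^{\frac{n-1}{2}},\\
f_{n,d}(\mathbf t)&=(1+o(1))\Big(\frac{d-1}{2}\Big)^{\frac{n-1}{2}}
\frac{c_n}{\sqrt{t_1\cdots t_{n-1}}\,(1+t_1+\dots+t_{n-1})^{n/2}} .
\end{align*}
Moreover, $g_{n,d}/E(n,d)$ converges in $L^1(\Delta)$ to the Dirichlet density $c_n\prod_ix_i^{-1/2}$.
\end{theorem}
\begin{proof}
Suppose that $\mu/m$ converges to a point of $\Delta$. By Lemma \ref{lem:w}, $w(\mu_i)/\mu_i\to1/2$ and $H/W\to1$. Proposition \ref{prop:det} then gives
\begin{equation}\label{eq:half}
\dt\Sigma=(1+o(1))\,2^{1-n}\dt M(\mu).
\end{equation}
The integrand in \eqref{eq:ratio} is at most $2^{(n-1)/2}$, so the first formula follows by bounded convergence.

Now fix $x\in\Delta$, and take $z$ proportional to $(x_i^2)_i$ with $Q_{m-1}(z)=Q_m(z)$. By \eqref{eq:second}, $z_i=\mu_i^2+\Sigma_{ii}$. Proposition \ref{prop:compare} gives $\Sigma_{ii}\le\mu_i$, so $\mu_i\le\sqrt{z_i}\le\mu_i+\frac12$. Since $x_i=\sqrt{z_i}/\sum_j\sqrt{z_j}$, it follows that $\mu/m\to x$. By \eqref{eq:half}, $\dt\Sigma=(1+o(1))(m/2)^{n-1}x_1\cdots x_n$. Substitution in \eqref{eq:density} gives the pointwise asymptotics of $f_{n,d}$ and $g_{n,d}$. Scheff\'e's lemma gives the convergence in $L^1$.
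\end{proof}

\subsection{Asymptotic behaviour for many strategies}
\begin{theorem}[Fixed number of players]\label{thm:fixedd}
Fix $d\ge2$. As $n\to\infty$,
\[
E(n,d)=(1+o(1))\,e^{(d-2)/4}\Big(\frac{d-1}{4}\Big)^{\frac{n-1}{2}} .
\]
\end{theorem}
\begin{proof}
Implicit constants in this proof depend only on $m$. We use Lemma \ref{lem:det} with $y=\mu$, for which
\[
R_{ii}=\frac{\EE K_i(K_i-1)-(1-\frac1m)\mu_i^2}{\mu_i},\qquad
R_{ij}=\frac{\EE K_iK_j-(1-\frac1m)\mu_i\mu_j}{\sqrt{\mu_i\mu_j}}\quad(i\ne j).
\]
In particular $\tr R\ge-(m-1)$. By Proposition \ref{prop:compare}, the eigenvalues of $R$ lie in $[-\frac12,0]$, where $\ln(1+r)\ge2r$. Hence the integrand $\det(I+R)^{-1/2}$ in \eqref{eq:ratio} is at most $e^{m-1}$.

Let $\delta=\max_i\mu_i$. For the Dirichlet vector in Lemma \ref{lem:moment} we have $\EE\sum_iX_i^2=3/(n+2)$, so $\delta\to0$ in probability. It therefore suffices to show that $\ln\det(I+R)=-(m-1)/2+O(\delta)$ for small $\delta$.

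Scale $z$ so that $\sum_iz_i=1$. By \eqref{eq:second} and $K_i\le K_i^2\le mK_i$,
\[
z_i=\frac{\EE K_i^2}{\sum_j\EE K_j^2}\le\mu_i\le\delta .
\]
For a set $J$ of at most two indices, let $z^J$ be $z$ with the coordinates in $J$ replaced by $0$. The number $r!\,Q_r(z^J)$ is at most $1$. It is at least the probability that $r$ independent samples from the distribution $z$ are distinct and avoid $J$. Thus $r!\,Q_r(z^J)=1+O(\delta)$ for $0\le r\le m$. Since
\[
\PP(K_i=r)=\frac{z_i^r\,Q_{m-r}(z^{\{i\}})}{(r!)^2\,Q_m(z)},\qquad
\PP(K_i=r,\,K_j=r')=\frac{z_i^rz_j^{r'}\,Q_{m-r-r'}(z^{\{i,j\}})}{(r!\,r'!)^2\,Q_m(z)}
\]
for $i\ne j$, the quantities $\mu_i$, $\EE K_i(K_i-1)$ and $\EE K_iK_j$ equal, up to factors $1+O(\delta)$,
\[
mz_i,\qquad\tfrac12m(m-1)z_i^2,\qquad m(m-1)z_iz_j ,
\]
respectively. Therefore $R_{ii}=-\frac{m-1}{2m}\mu_i+O(\delta\mu_i)$ and $R_{ij}=O(\delta\sqrt{\mu_i\mu_j})$ for $i\neq j$. So $\tr R=-(m-1)/2+O(\delta)$ and $\sum_{i,j}R_{ij}^2=O(\delta)$, and Lemma \ref{lem:det} completes the proof.
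\end{proof}

\begin{corollary}\label{cor:five}
For fixed $d$,
\[
\lim_{n\to\infty}E(n,d)=
\begin{cases}0,&d\le4,\\ e^{3/4},&d=5,\\ \infty,&d\ge6.\end{cases}
\]
For $d\le4$, the probability that an internal equilibrium exists decays exponentially in $n$.
\end{corollary}
\begin{proof}
Apply Theorem \ref{thm:fixedd} and Markov's inequality.
\end{proof}

\subsection{The general case}
For $\alpha,\tau>0$, let
\[
Z_\alpha(\tau)=\int_0^\infty\rho(\alpha y)\,y^{-1/2}e^{-\tau y}\,dy .
\]
Choose $\tau=\tau(\alpha)$ so that the probability density $\varphi_\alpha(y)=\rho(\alpha y)y^{-1/2}e^{-\tau y}/Z_\alpha(\tau)$ on $(0,\infty)$ has mean $1$. Let $Y_\alpha$ have this density, and put $\bar w=\EE\,w(\alpha Y_\alpha)/\alpha$ and $\bar h=\EE\,h(\alpha Y_\alpha)/\alpha$. We define
\begin{equation}\label{eq:AB}
A(\alpha)=\sqrt{\frac{2\bar w}{\Var Y_\alpha}}\,\exp\Big(\frac{\bar h}{2\bar w}-\frac12\Big),\qquad
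B(\alpha)=\frac{e^{\tau(\alpha)}Z_\alpha(\tau(\alpha))}{\sqrt{2\pi e}} .
\end{equation}

\begin{lemma}\label{lem:AB}
The number $\tau(\alpha)$ exists, is unique and lies in $[\frac14,1]$. The functions $\Var Y_\alpha$, $A$ and $B$ extend to positive continuous functions on $[0,\infty]$, with
\[
A(0)=e^{-1/4},\qquad A(\infty)=2^{-1/2},\qquad B(0)=1,\qquad B(\infty)=\sqrt2 .
\]
The function $B$ is strictly increasing, and
\[
\ln B(\alpha)=\frac\alpha4+o(\alpha)\quad(\alpha\to0),\qquad
\ln\frac{B(\alpha)}{\sqrt2}=-\frac{\kappa+o(1)}{\sqrt\alpha}\quad(\alpha\to\infty),
\]
where $\kappa=\frac1{2\sqrt\pi}\int_0^\infty(\sqrt2-\rho(u))\,u^{-1/2}\,du\in(0,\infty)$.
\end{lemma}
\begin{proof}
See Appendix \ref{app:AB}.
\end{proof}

\begin{theorem}[Uniform asymptotic formula]\label{thm:uniform}
Let $n,d\ge2$ and $\alpha=(d-1)/n$. As $n+d\to\infty$,
\begin{equation}\label{eq:uniform}
E(n,d)=(1+o(1))\,A(\alpha)\,B(\alpha)^n\Big(\frac{d-1}{4}\Big)^{\frac{n-1}{2}} .
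\end{equation}
\end{theorem}
\begin{proof}
By passing to subsequences, we may assume that $n$ is fixed, or that $m$ is fixed, or that both tend to infinity and $\alpha$ converges in $[0,\infty]$. By Lemma \ref{lem:AB}, $A(\alpha)B(\alpha)^n$ tends to $2^{(n-1)/2}$ in the first case and to $e^{(m-1)/4}$ in the second. These two cases therefore follow from Theorems \ref{thm:fixedn} and \ref{thm:fixedd}.

In the third case we combine Proposition \ref{prop:det} with the standard method of exponential tilting. Below, $c$ and $C$ denote positive absolute constants.

\emph{Step 1: reduction to independent variables.} Let $\Psi(p,q)=\sqrt p\,\exp(\frac{q}{2p}-\frac12)$. By \eqref{eq:ratio} and the uniformity in Proposition \ref{prop:det},
\[
\frac{E(n,d)}{E_0(n,d)}=(1+o(1))\,\EE\Big[\Psi\Big(\frac Wm,\frac Hm\Big)\prod_i\rho(\mu_i)\Big].
\]
Write $\mu=\alpha y$. The vector $y=nX$ has density $c_nn^{1-n/2}\prod_iy_i^{-1/2}$ on $n\Delta$. On this simplex,
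\[
\prod_i\rho(\alpha y_i)\,y_i^{-1/2}=(2\pi e)^{n/2}B(\alpha)^n\prod_i\varphi_\alpha(y_i).
\]
Stirling's formula gives $c_nn^{1-n/2}(2\pi e)^{n/2}=(1+o(1))\sqrt{4\pi n}$. Hence
\begin{equation}\label{eq:tilted}
\frac{E(n,d)}{E_0(n,d)}=(1+o(1))\,B(\alpha)^n\,\sqrt{4\pi n}\;\varphi_\alpha^{*n}(n)\;
\EE\Big[\Psi\Big(\frac Wm,\frac Hm\Big)\,\Big|\,\sum_iY^{(i)}=n\Big].
\end{equation}
Here $Y^{(1)},\dots,Y^{(n)}$ are independent copies of $Y_\alpha$, $\mu_i=\alpha Y^{(i)}$, and $\varphi_\alpha^{*n}$ is the $n$-fold convolution. Rescaling its defining integral to $\Delta$ shows that it is continuous on $(0,\infty)$.

\emph{Step 2: the density of the sum.} Let $\psi$ be the Gamma density with shape $1/2$ and rate $\tau(\alpha)\in[\frac14,1]$. Since $1\le\rho\le\sqrt2$, we have $2^{-1/2}\psi\le\varphi_\alpha\le2^{1/2}\psi$. The lower bound shows that the characteristic function satisfies
\[
|\hat\varphi_\alpha(t)|\le1-2^{-1/2}+2^{-1/2}(1+t^2)^{-1/4}\le e^{-c\min(t^2,1)} .
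\]
The upper bound gives $\|\varphi_\alpha\|_{3/2}\le C$, so $\int|\hat\varphi_\alpha|^3\le C$ by the Hausdorff--Young inequality. Thus $\int_{|t|>1}|\hat\varphi_\alpha|^j\le Ce^{-cj}$ for $j\ge3$, and Fourier inversion gives
\begin{equation}\label{eq:sup}
\sup\varphi_\alpha^{*j}\le C/\sqrt j\qquad(j\ge3).
\end{equation}
It also gives
\[
\sqrt n\,\varphi_\alpha^{*n}(n)=\frac1{2\pi}\int_{|t|\le\sqrt n}\Big(\EE\,e^{\mathrm it(Y_\alpha-1)/\sqrt n}\Big)^n\,dt+o(1).
\]
The integrand is dominated by $e^{-ct^2}$. The third moments of $Y_\alpha$ are bounded, so for fixed $t$ it equals $\exp(-\frac12t^2\Var Y_\alpha)+o(1)$. Therefore
\begin{equation}\label{eq:llt}
\varphi_\alpha^{*n}(n)=\frac{1+o(1)}{\sqrt{2\pi n\Var Y_\alpha}} .
\end{equation}

\emph{Step 3: the conditional expectation.} Given that the sum is $n$, any $j\le\lceil n/2\rceil$ of the variables have joint density
\[
\frac{\varphi_\alpha^{*(n-j)}(n-y_1-\dots-y_j)}{\varphi_\alpha^{*n}(n)}\prod_{i\le j}\varphi_\alpha(y_i)\le C\prod_{i\le j}\varphi_\alpha(y_i)
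\]
for large $n$, by \eqref{eq:sup} and \eqref{eq:llt}. Now $W/m$ and $H/m$ are the averages over $i$ of $w(\alpha Y^{(i)})/\alpha$ and $h(\alpha Y^{(i)})/\alpha$. These terms lie in $[0,3Y^{(i)}]$, so their unconditional variances are bounded. Split the indices into two halves and apply Chebyshev's inequality to each half, using the last bound. We find that $W/m-\bar w$ and $H/m-\bar h$ tend to $0$ in conditional probability.

The pair $(W/m,H/m)$ lies in $[\frac12,1]\times[0,3]$, where $\Psi$ is continuous and positive. So the conditional expectation in \eqref{eq:tilted} is $(1+o(1))\Psi(\bar w,\bar h)$. Together with \eqref{eq:llt}, this proves \eqref{eq:uniform}.
\end{proof}

\begin{corollary}\label{cor:range}
The following statements hold.
\begin{enumerate}[1)]
\item There are absolute constants $c,C>0$ such that, for all $n,d\ge2$,
\[
c\le\frac{E(n,d)}{B\big(\frac{d-1}{n}\big)^nE_0(n,d)}\le C .
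\]
\item If $d\to\infty$ and $n^3/d\to\lambda\in[0,\infty]$, then $E(n,d)\big/\big(\frac{d-1}{2}\big)^{(n-1)/2}\to e^{-\kappa\sqrt\lambda}$.
\end{enumerate}
\end{corollary}
\begin{proof}
The function $A$ is bounded between positive constants. So Theorem \ref{thm:uniform} gives 1) for all but finitely many pairs $(n,d)$, and the others are absorbed into the constants.

The ratio in 2) is $(1+o(1))\sqrt2A(\alpha)(B(\alpha)/\sqrt2)^n$. Along a subsequence with $\alpha\to\infty$, Lemma \ref{lem:AB} gives $\sqrt2A(\alpha)\to1$ and $n\ln(B(\alpha)/\sqrt2)=-(\kappa+o(1))\sqrt{n^3/m}$. Along a subsequence with $\alpha$ bounded, we have $n\to\infty$ and $\lambda=\infty$. In that case $B(\alpha)/\sqrt2$ stays below a constant smaller than $1$, so the ratio tends to $0$.
\end{proof}

\section{Multi-player two-strategy games: monotonicity of the density}\label{sec:two}
Duong and Han reduced the monotonicity of $f_{2,d}$ in $d$ to an inequality for the Legendre polynomials $P_m$, which they checked numerically \cite[Proposition 2]{DH16}. We show that this inequality, \eqref{eq:legendre} below, follows from Proposition \ref{prop:compare}. The last part of the proof is a version of their reduction.

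\begin{theorem}[Monotonicity of the density]\label{thm:mono}
For every $t>0$, $f_{2,d}(t)$ is strictly increasing in $d\ge2$. Consequently, so is $E(2,d)$.
\end{theorem}
\begin{proof}
By \cite[Proposition 1]{DH16}, $f_{2,d}(1/t)=t^2f_{2,d}(t)$ and $f_{2,m+1}(1)=m/(2\pi\sqrt{2m-1})$. The latter is strictly increasing, so we may assume that $0<t<1$. Put
\[
\zeta=\frac{1+t^2}{1-t^2},\qquad q_m=\frac{P_m(\zeta)}{P_{m-1}(\zeta)}>0,\qquad G_m=\big(2\pi tf_{2,m+1}(t)\big)^2 .
\]
By \eqref{eq:density}, $G_m=4\Sigma_{11}$ for $z=(t^2,1)$. Lemma 3 and Theorem 4 of \cite{DH16} state that
\begin{equation}\label{eq:G}
(m!)^2Q_m(t^2,1)=(1-t^2)^mP_m(\zeta),\qquad G_m=m^2\big[\zeta^2-1-(\zeta-q_m^{-1})^2\big].
\end{equation}
Apply $t\frac{d}{dt}\ln$ to the first identity and use $(\zeta^2-1)P_m'=m(\zeta P_m-P_{m-1})$. This gives $2\mu_1=m(1-q_m^{-1})$, and in particular $q_m>1$. The bound $\Sigma_{11}\le\mu_1(1-\mu_1/m)$ of Proposition \ref{prop:compare} now reads $G_m\le m(1-q_m^{-2})$, that is,
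\[
2m\zeta\le(m+1)q_m+(m-1)q_m^{-1}.
\]
Inserting this into the Legendre recurrence
\begin{equation}\label{eq:rec}
(m+1)q_{m+1}=(2m+1)\zeta-mq_m^{-1}
\end{equation}
gives $q_{m+1}\le q_m+(q_m-q_m^{-1})/(2m)$. Squaring, we obtain
\begin{equation}\label{eq:legendre}
q_{m+1}^2-1\le\Big(1+\frac1{2m}\Big)^2(q_m^2-1)<\frac{2m+1}{2m-1}\,(q_m^2-1).
\end{equation}
Thus $T_m=(2m-1)(\zeta^2-1)/(q_m^2-1)$ is positive and strictly increasing.

By \eqref{eq:G}, $q_m^2G_m=m^2[\zeta^2-1-(q_m-\zeta)^2]$. Also $q_1=\zeta$, and \eqref{eq:rec} gives $m(q_m-\zeta)=(m-1)(\zeta-q_{m-1}^{-1})$ for $m\ge2$. With $G_0=0$, it follows that $q_m^2G_m=G_{m-1}+(2m-1)(\zeta^2-1)$, or
\[
G_m=q_m^{-2}G_{m-1}+(1-q_m^{-2})T_m\qquad(m\ge1).
\]
So $G_{m-1}<T_m$ implies $G_{m-1}<G_m<T_m<T_{m+1}$. Since $G_0<T_1$, the theorem follows by induction.
\end{proof}

\section{Discussion and outlook}\label{sec:disc}
We have determined the expected number of internal equilibria of a large symmetric game with normal payoffs up to a factor $1+o(1)$. Compared with asymmetric games, symmetry gains a factor $B((d-1)/n)$ per strategy. This factor is close to $1$ when strategies greatly outnumber players, and close to $\sqrt2$ in the opposite case.

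Our results concern the mean. They do not show that the number of equilibria concentrates, and the limiting law at the critical value $d=5$ remains to be found. We have not treated non-normal payoffs. Nor have we treated, for $n\ge3$, the number of stable equilibria or the monotonicity of the density in $d$.

\section{Appendix}
\subsection{Proof of Lemma \ref{lem:w}}\label{app:w}
1) Since $Dp_l=p_l(1-p_l)$, we have $Dv=v-2\eta$. On the other hand, \eqref{eq:av} gives $Dv=s-2av=a^2+v-2av$. Hence
\begin{equation}\label{eq:eta}
2\eta=a(2v-a).
\end{equation}
Clearly $v<a$ and $0<\eta\le\min(v,a/4)$. So $0<2w(u)-u\le\frac12$ and $w(u)<u$. Moreover $w'(a)=Dv/v=1-2\eta/v\in[-1,1]$. The formula for $h(a(s))$ follows from \eqref{eq:av} and \eqref{eq:eta}. Finally, $(u^2+w)(2w-u)\le\frac12u^2+u^2$ and $2w^2\ge\frac12u^2$, so $h(u)\le3u$.

2) As $s\to0$, we have $\ln F=s-s^2/4+O(s^3)$, so $a=s-s^2/2+O(s^3)$ and $v=s-s^2+O(s^3)$. As $y\to\infty$, the expansions \cite[(10.40.1)]{DLMF} give $I_1(y)/I_0(y)=1-\frac1{2y}-\frac1{8y^2}+O(y^{-3})$. By \eqref{eq:av}, as $s\to\infty$,
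\[
a=\sqrt s-\frac14-\frac1{32\sqrt s}+O(s^{-1}),\qquad v=\frac{\sqrt s}2+O(s^{-1/2}).
\]
These formulas give both expansions of $w$. The limits of $h(u)/u$ then follow from \eqref{eq:wh}.

3) Let $\omega=v/a\in(\frac12,1)$. Then $D\omega=\omega(1-\omega)-a(2\omega-1)$. At a zero of $D\omega$ we therefore have $D^2\omega=-v(2\omega-1)<0$, so $\omega$ has no local minimum. Suppose that $\omega(s_1)\le\omega(s_2)$ for some $s_1<s_2$. Since $\omega(0+)=1$, the minimum of $\omega$ over $(0,s_2]$ would be attained at an interior point, a contradiction. So $\omega$ is strictly decreasing and $\rho$ is strictly increasing. Its limits follow from 2).\qed

\subsection{Proof of Proposition \ref{prop:det}}\label{app:det}
We represent $K$ through Bernoulli variables conditioned on their sum. This is H\'ajek's rejective sampling, and \eqref{eq:hajek} below is a form of his covariance estimate \cite[Theorem 5.2]{Hajek}. We include a proof because we use infinitely many variables and a different normalisation. This normalisation, together with \eqref{eq:second}, gives the diagonal of $\Sigma$ accurately enough to sum the errors over any number of coordinates.

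All error terms refer to $m\to\infty$, and are uniform in $n$, in $z$ and in all indices.

\medskip
\emph{Step 1: normalisation.} Scale $z$ so that $Q_{m-1}(z)=Q_m(z)$. By \eqref{eq:second},
\begin{equation}\label{eq:diagexact}
\Sigma_{ii}=z_i-\mu_i^2 .
\end{equation}
For $\nu=(i,l)$, let $U_\nu$ be independent Bernoulli variables with parameters $p_\nu=b_lz_i/(1+b_lz_i)$, and let $S=\sum_\nu U_\nu$. By \eqref{eq:product}, $K$ has the law of $(\sum_lU_{(i,l)})_{i\le n}$ given $S=m$. Also $\PP(S=j)=Q_j(z)/\prod_iF(z_i)$, so
\begin{equation}\label{eq:modes}
\PP(S=m-1)=\PP(S=m).
\end{equation}
Write $a_i,v_i,\eta_i$ for the values of $a,v,\eta$ at $z_i$, and put $V=\sum_iv_i=\Var S$.

Newton's inequalities and \eqref{eq:em} give $Q_j^2\ge(1+1/j)Q_{j-1}Q_{j+1}$. So the law of $S$ is strictly log-concave, and its modes are exactly $m-1$ and $m$. Darroch's theorem \cite{Darroch} says that every mode of a finite sum of independent Bernoulli variables is within distance $1$ of its mean. The finite partial sums of $S$ converge to $S$ in total variation and in mean, so their modes eventually lie in $\{m-1,m\}$. Hence $|\EE S-m|\le2$. Since $v_i\ge a_i/2$, we get $V\ge(m-2)/2\to\infty$.

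\medskip
\emph{Step 2: local estimates.} Let $S'$ be $S$ with at most two summands removed, and let $r_j=\PP(S'=j)$. We claim that, for $|j-m|\le2$,
\begin{equation}\label{eq:local}
r_j=\frac{1+o(1)}{\sqrt{2\pi V}},\qquad r_{j+1}-r_j=o(V^{-1}),\qquad
r_{j+1}-2r_j+r_{j-1}=-\frac{1+o(1)}{\sqrt{2\pi}\,V^{3/2}} .
\end{equation}
The three quantities equal $\frac1{2\pi}\int_{-\pi}^{\pi}\chi(t)\,\EE e^{\mathrm it(S'-j)}\,dt$ with $\chi(t)=1$, $e^{-\mathrm it}-1$ and $2\cos t-2$, respectively. From $|1-p+pe^{\mathrm it}|^2=1-2p(1-p)(1-\cos t)$ we get
\[
|\EE e^{\mathrm itS'}|\le\exp\big(-2t^2\Var S'/\pi^2\big)\qquad(|t|\le\pi).
\]
We have $\Var S'=V+O(1)$ and $\EE S'=j+O(1)$. By Lyapunov's theorem, $(S'-j)/\sqrt V$ converges to the standard normal law along any sequence of parameters with $m\to\infty$. Substitute $t=y/\sqrt V$ and use dominated convergence. After multiplication by $V^{1/2}$, $V$ and $V^{3/2}$, the three quantities tend to the integrals of $1$, $-\mathrm iy$ and $-y^2$ against $\frac1{2\pi}e^{-y^2/2}\,dy$. As the sequence was arbitrary, \eqref{eq:local} holds uniformly.

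\medskip
\emph{Step 3: the means.} Take $S'=S-U_\nu$. Then $\PP(S=j)=(1-p_\nu)r_j+p_\nu r_{j-1}$, and \eqref{eq:modes} becomes
\[
r_m-r_{m-1}=p_\nu(r_m-2r_{m-1}+r_{m-2}).
\]
By this identity and \eqref{eq:local},
\[
\PP(U_\nu=1\mid S=m)-p_\nu=\frac{p_\nu(1-p_\nu)(r_{m-1}-r_m)}{\PP(S=m)}=(1+o(1))\,\frac{p_\nu^2(1-p_\nu)}{V}.
\]
Summing over $l$ gives
\begin{equation}\label{eq:mean}
\mu_i-a_i=(1+o(1))\,\eta_i/V .
\end{equation}
Write $w_i=w(\mu_i)$ and $h_i=h(\mu_i)$. Since $\eta_i\le v_i\le a_i$ and $|w'|\le1$, we have
\begin{equation}\label{eq:close}
u=(1+o(1))\,a_i,\qquad w(u)=(1+o(1))\,v_i\qquad\text{for all }u\in[a_i,\mu_i].
\end{equation}
In particular $w_i=(1+o(1))v_i$ and $W=(1+o(1))V$. By Lemma \ref{lem:w}, $\ln(h(u)/u)$ is a continuous function of $\ln u$ with finite limits at $\pm\infty$. It is thus uniformly continuous, and so $h_i=(1+o(1))h(a_i)$.

\medskip
\emph{Step 4: the diagonal entries.} The inverse function of $a$ is $s(u)=u^2+w(u)$, and $Da=v$ gives $s'(u)=s(u)/w(u)$. By \eqref{eq:close}, $s'(u)=(1+o(1))z_i/v_i$ on $[a_i,\mu_i]$. Using \eqref{eq:diagexact}, \eqref{eq:mean} and $h(a_i)=z_i\eta_i/v_i^2$, we find
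\begin{equation}\label{eq:diag}
w_i-\Sigma_{ii}=s(\mu_i)-s(a_i)=(1+o(1))\,\frac{z_i\eta_i}{v_iV}=(1+o(1))\,\frac{w_ih_i}{W}.
\end{equation}

\medskip
\emph{Step 5: the off-diagonal entries.} For $\nu\ne\nu'$, take $S'=S-U_\nu-U_{\nu'}$ and write $\sigma_\nu=p_\nu(1-p_\nu)$. The covariance of two indicators is $\PP(1,1)\PP(0,0)-\PP(1,0)\PP(0,1)$. Hence
\begin{equation}\label{eq:hajek}
\Cov(U_\nu,U_{\nu'}\mid S=m)=\sigma_\nu\sigma_{\nu'}\,\frac{r_mr_{m-2}-r_{m-1}^2}{\PP(S=m)^2}=-(1+o(1))\,\frac{\sigma_\nu\sigma_{\nu'}}{V}.
\end{equation}
In the last step we used \eqref{eq:local} and the identity
\[
r_mr_{m-2}-r_{m-1}^2=r_{m-1}(r_m-2r_{m-1}+r_{m-2})-(r_m-r_{m-1})(r_{m-1}-r_{m-2}).
\]
Summing \eqref{eq:hajek} over $\nu=(i,l)$ and $\nu'=(j,l')$ gives
\begin{equation}\label{eq:off}
\Sigma_{ij}=-(1+o(1))\,\frac{v_iv_j}{V}=-(1+o(1))\,\frac{w_iw_j}{W}\qquad(i\ne j).
\end{equation}

\medskip
\emph{Step 6: the determinant.} Apply Lemma \ref{lem:det} with $y_i=w_i$. By \eqref{eq:diag}, \eqref{eq:off} and $h_i\le6w_i$,
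\[
R_{ii}=\frac{w_i-h_i}{W}+o\Big(\frac{w_i}{W}\Big),\qquad
R_{ij}=o\Big(\frac{\sqrt{w_iw_j}}{W}\Big)\quad(i\ne j).
\]
Therefore $\tr R=1-H/W+o(1)$. Since $\sum_i|w_i-h_i|\le7W$,
\[
\sum_{i,j}R_{ij}^2\le\frac{2}{W^2}\sum_i(w_i-h_i)^2+o(1)\le\frac{14}{W}\sup_{0<u\le m}|w(u)-h(u)|+o(1).
\]
By Lemma \ref{lem:w}, $w-h$ is bounded on bounded intervals and is $o(u)$ at infinity. So the supremum is $o(m)$, while $W\ge m/2$. Hence $\sum_{i,j}R_{ij}^2=o(1)$, and the proposition follows from Lemma \ref{lem:det} and \eqref{eq:M}.\qed

\subsection{Proof of Lemma \ref{lem:AB}}\label{app:AB}
For $\alpha=0$ and $\alpha=\infty$, interpret $\rho(\alpha y)$ as $1$ and $\sqrt2$, respectively. The mean of the density proportional to $\rho(\alpha y)y^{-1/2}e^{-\tau y}$ is strictly decreasing in $\tau$, because its derivative is minus the variance. As $1\le\rho\le\sqrt2$, this mean is within a factor $\sqrt2$ of $1/(2\tau)$. So $\tau(\alpha)$ exists, is unique and lies in $[\frac14,1]$.

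By dominated convergence, the mean is jointly continuous on $[0,\infty]\times[\frac14,1]$. Uniqueness then implies that $\tau(\alpha)$ is continuous on $[0,\infty]$. By Lemma \ref{lem:w} and dominated convergence, so are $\Var Y_\alpha$, $\bar w$, $\bar h$, $A$ and $B$, and they are positive. At both endpoints $\tau=1/2$ and $Y_\alpha$ is the square of a standard normal variable, with variance $2$. Furthermore, $Z_0(\frac12)=\sqrt{2\pi}$ and $Z_\infty(\frac12)=2\sqrt\pi$. The pair $(\bar w,\bar h)$ equals $(1,\frac12)$ at $0$ and $(\frac12,\frac12)$ at $\infty$. This gives the four stated values.

Let $\Phi_\alpha(\tau)=e^\tau Z_\alpha(\tau)/\sqrt{2\pi e}$. Its logarithmic derivative is $1$ minus the mean, so $B(\alpha)=\min_\tau\Phi_\alpha(\tau)$. Since $\rho$ is strictly increasing, so is $B$. The minimum formula also gives, for $\alpha_*\in\{0,\infty\}$,
\begin{equation}\label{eq:sandwich}
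(\Phi_\alpha-\Phi_{\alpha_*})(\tau(\alpha))\le B(\alpha)-B(\alpha_*)\le(\Phi_\alpha-\Phi_{\alpha_*})(\tfrac12).
\end{equation}

By Lemma \ref{lem:w}, $\rho(u)=1+u/4+O(u^2)$ on $(0,\infty)$. As $\alpha\to0$, both sides of \eqref{eq:sandwich} with $\alpha_*=0$ are therefore $\alpha/4+o(\alpha)$.

The same lemma gives $0<\sqrt2-\rho(u)=O(1/(1+u))$, so $0<\kappa<\infty$. As $\alpha\to\infty$ and $\tau\to1/2$,
\[
Z_\infty(\tau)-Z_\alpha(\tau)=\frac1{\sqrt\alpha}\int_0^\infty(\sqrt2-\rho(u))\,u^{-1/2}e^{-\tau u/\alpha}\,du=\frac{2\sqrt\pi\,\kappa+o(1)}{\sqrt\alpha}.
\]
So both sides of \eqref{eq:sandwich} with $\alpha_*=\infty$ equal $-(\sqrt2\,\kappa+o(1))/\sqrt\alpha$. Taking logarithms gives the two expansions.\qed

\end{document}
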